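# Reducing Procedural Variability with Coupled Deep Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep ensemble of $m$ independently initialized networks divides the *procedural variance* by $m$. We ask how much more can be gained if each member keeps its standard Gaussian initialization, but the initializations are coupled before the data are seen. For networks of width $N$, any fixed depth and a smooth activation such as tanh or GELU, we determine the optimal exponent of $N$ for every $m$. Up to factors $N^{o(1)}$, the smallest worst-case procedural variance is $1$ with one network, $N^{-1}$ with two or three, and $N^{-2}$ with four or any larger fixed number. Earlier noise-cancelling constructions stop at $N^{-1}$. For ReLU networks with one hidden layer, no fixed number of networks improves on $N^{-1}$. The results concern the trained nonlinear network and are uniform in the sample size.

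## 1 Introduction

A trained neural network depends on its random initialization as well as on its data. Huang, Lam and Zhang [1] call these two sources of epistemic uncertainty *procedural variability* and *data variability*. They show that a deep ensemble [3] divides the procedural variance by its size, and they find this component to be the larger one on their real datasets. How cheaply it can be removed has two practical implications:

1. *Effort planning:* Each member costs a training run, so one should know which additional runs are worth making.
2. *Inference:* Standard errors based on influence functions describe the data variability only. They suffice once the procedural part is negligible.

The $1/m$ law rests on independence between members, which is a design choice. In this work we optimize over all joint laws of the initializations. Each member, viewed alone, remains an ordinary network trained in the ordinary way.

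Our contributions are the following:

(1) For smooth activations and any depth, we construct four coupled initializations whose ensemble has procedural variance at most $N^{-2+o(1)}$. An independent ensemble needs $N^{2-o(1)}$ members for the same guarantee. With one hidden layer, the coupling is given by an explicit differential equation.

(2) We prove that three networks cannot improve on $N^{-1}$, and that no fixed number improves on the exponent $2$.

(3) We identify a nonlinear effect of size $N^{-1/2}$ in the training of shallow ReLU networks, and prove that no ensemble of fixed size cancels it.

**Related Work.** The closest result is the procedural-noise-correcting (PNC) predictor [2]. It uses two training runs and removes all procedural noise in the infinite-width regime of the neural tangent kernel (NTK) [4]. Antisymmetric initialization [5, 6] cancels the same noise inside one network. At finite width the kernel is itself random and contributes variance of order $N^{-1}$ [7, 8, 9], which these constructions leave in place. We know of no earlier ensemble of fixed size that cancels this term, or of lower bounds over all couplings.

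Antithetic sampling goes back to [10]; see [11] for more than two replicates and [12] for the bootstrap. Orthogonal random features [13] reduce kernel noise by changing the law of a single model, which we do not allow. Our derivative estimates follow the power counting of [14, 15] and use a class of expressions modeled on tensor programs [16]. Our Gaussian approximation is a second-order Poincaré inequality in the spirit of [17], proved by the martingale method of [18].

## 2 Statistical Framework of Coupled Ensembles

We use the parametrization and loss of [1]. Fix the input dimension $d\ge2$ and the number $L\ge1$ of hidden layers, each of width $N$. With $\varepsilon=N^{-1/2}$, let
$$z^1=W^1x,\qquad z^{l+1}=\varepsilon W^{l+1}\sigma(z^l),\qquad h_\theta(x)=z^{L+1}\in\mathbb R .$$
The initialization $\theta=(W^1,\dots,W^{L+1})$ is standard Gaussian.

Fix $\lambda_0>0$. A *task* consists of data $(x_i,y_i)_{i\le n}$ of any size, a test point $x_0$ and a penalty $\lambda\ge\lambda_0$. All inputs lie in the unit ball, and $|y_i|\le1$. Write $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$, identifying a function with its values at the training inputs. The trained network is $\hat h_\theta=h_{\hat\theta}$, where $\hat\theta$ is a measurably chosen minimizer of
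$$\theta'\mapsto\|h_{\theta'}-y\|_n^2+\lambda|\theta'-\theta|^2. \tag{1}$$
For smooth activations, our proofs apply to any stationary point whose loss is at most the initial loss. This includes the limit points of gradient flow.

A *coupled ensemble* consists of jointly distributed $\theta_1,\dots,\theta_m$, each standard Gaussian, and deterministic weights $c_i\ge0$ summing to one. Neither the joint law nor the weights may depend on the task. For any statistic $F$, write $\overline F=\sum_ic_iF(\theta_i)$.

Given the data, every coupled ensemble has the same mean as a single network. The data variance in [1] is therefore unchanged, and only the procedural variance can be optimized. We study
$$V_m(N)=\inf_{\text{coupled ensembles}}\ \sup_{\text{tasks}}\ \operatorname{Var}\Big(\sum_{i=1}^m c_i\hat h_{\theta_i}(x_0)\Big).$$
Zero weights are allowed, so $m$ is a budget of training runs and $V_m$ is nonincreasing in $m$. Constants may depend on $d,L,\sigma,\lambda_0,m$, but not on $N$ or the task.

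**Assumption 2.1.** The activation $\sigma$ is real analytic and is not a polynomial. Each of its derivatives of order at least one is bounded, and $\sigma(0)=0\ne\sigma'(0)$.

Examples are tanh, erf, GELU and SiLU.

## 3 Quantifying the Gain from Coupling

### 3.1 Four Networks Are Necessary and Sufficient

**Theorem 3.1.** *Under Assumption 2.1, for every fixed depth and every fixed $m$, as $N\to\infty$,*
$$V_m(N)=\begin{cases}N^{o(1)},&m=1,\\ N^{-1+o(1)},&m=2,3,\\ N^{-2+o(1)},&m\ge4.\end{cases}$$

The second improvement depends on smoothness.

**Theorem 3.2.** *Let $L=1$ and $\sigma(z)=\sqrt2\max(z,0)$. For every fixed $m\ge2$ there is $c>0$ such that, for large $N$,*
$$c/N\le V_m(N)\le N^{-1+o(1)}.$$

The lower bounds use a single training point. Repeating that point does not change (1), so they hold at every sample size.

### 3.2 Limits of Existing Approaches

Let $f=h_\theta$ be the untrained function and $K_\theta(x,x')=\nabla h_\theta(x)\cdot\nabla h_\theta(x')$ its empirical NTK. Put
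$$k=\mathbb EK_\theta,\qquad\Delta=K_\theta-k.$$
Kernels act by $(k\alpha)(x)=\langle k(x,\cdot),\alpha\rangle_n$. On $\mathbb R^n$, let $T=(\lambda+k)^{-1}$. Define the kernel ridge predictor and its residual functional by
$$h^\circ=\langle Tk(x_0,\cdot),y\rangle_n,\qquad \nu(g)=g(x_0)-\langle Tk(x_0,\cdot),g\rangle_n .$$

**Proposition 3.3.** *Under Assumption 2.1,*
$$\hat h_\theta(x_0)=h^\circ+\nu(f)+\nu(\Delta Ty)-\nu(\Delta Tf)+R, \tag{2}$$
*where $\|R\|_{L^2}\le N^{-1+o(1)}$ uniformly over tasks.*

Let $\theta^-$ denote $\theta$ with its last layer negated. This changes the sign of $f$ and preserves $\Delta$. Up to the remainder, the pair $(\theta,\theta^-)$ therefore predicts
$$h^\circ+\nu(\Delta Ty). \tag{3}$$
So does PNC, which subtracts a network trained from the same $\theta$ on zero labels. The random term in (3) has worst-case variance at least $c/N$ (Appendix B.3, Step 1).

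To do better, an ensemble must cancel $f$, $\Delta$ and their product simultaneously. We show that three members could do this only if one of their three initial outputs were close to zero with high probability, which Gaussian marginals forbid. Four members suffice if we can find a second standard Gaussian initialization $\theta'$ with $\Delta_{\theta'}\approx-\Delta_\theta$. We then use
$$\hat h^{(4)}=\tfrac14\big(\hat h_\theta+\hat h_{\theta^-}+\hat h_{\theta'}+\hat h_{\theta'^-}\big)(x_0). \tag{4}$$
The next two sections construct $\theta'$.

## 4 Coupling via Gaussian Approximation

Any short list of centered statistics with small Hessians can be approximately negated at once. Matrix norms below are operator norms.

**Lemma 4.1.** *Let $\theta\sim\mathcal N(0,I_p)$. Let $F:\mathbb R^p\to\mathbb R^q$ be smooth, with derivatives of polynomial growth and $\mathbb EF(\theta)=0$. Put*
$$D^2=q^2\sum_{i=1}^q\mathbb E\|\nabla^2F_i(\theta)\|^2.$$
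*On an extended probability space there are a centered Gaussian vector $G$ and a vector $\theta'\sim\mathcal N(0,I_p)$ such that*
$$\mathbb E|F(\theta)-G|^2\le D^2,\qquad \mathbb E|F(\theta)+F(\theta')|^2\le4D^2 .$$

The bound involves neither $p$ nor the inverse covariance of $F$. The second point matters because we take $F$ to be the values of $\Delta$ on a grid of inputs, and these are nearly linearly dependent.

**Theorem 4.2.** *Under Assumption 2.1, there are couplings $(\theta,\theta')$, independent of the task, such that*
$$\sup_{\rm tasks}\mathbb E(\hat h^{(4)}-h^\circ)^2\le N^{-2+o(1)}.$$

## 5 Coupling via a Particle Flow

For $L=1$ the coupling can be made explicit. Regard an initialization as $N$ neurons $u_j=(a_j,w_j)\in\mathbb R^{d+1}$. Let $H_\beta$ be the orthonormal Hermite polynomials on $\mathbb R^{d+1}$, and set
$$\mathcal G(u,v)=\sum_{1\le|\beta|\le J}\frac{H_\beta(u)H_\beta(v)}{|\beta|}.$$
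This is a truncated inverse of the Ornstein–Uhlenbeck operator, the operator used to construct Stein kernels [19]. Starting from two independent initializations $(u_j)$ and $(v_l)$, solve
$$\dot u_j=\frac1N\sum_l\nabla_u\mathcal G(u_j,v_l),\qquad \dot v_l=-\frac1N\sum_j\nabla_v\mathcal G(u_j,v_l). \tag{5}$$

**Theorem 5.1.** *The flow (5) exists for all time almost surely and preserves the standard Gaussian law exactly. Suppose Assumption 2.1 holds. Fix $\eta>0$ and take $J=\lceil N^\eta\rceil$, $\theta=(u_j(0))_j$ and $\theta'=(u_j(\pi))_j$. Then*
$$\sup_{\rm tasks}\mathbb E(\hat h^{(4)}-h^\circ)^2\le C_\eta N^{-2+(d+3)\eta}.$$

Under (5), the empirical means of all smooth centered functions oscillate, to first order, with the same period $2\pi$. After half a period they have all changed sign, yet the neurons are still exactly i.i.d. Gaussian.

## 6 Summary and Choice of Method

With a fixed penalty, the data variance in [1] has order $1/n$. The following conditions make the procedural variance negligible in comparison, where $\eta>0$ is arbitrary:

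a) *Independent ensemble:* $m\ge n^{1+\eta}$ runs, at any width polynomial in $n$.

b) *Sign-flipped pair or PNC:* two runs and width $N\ge n^{1+\eta}$.

c) *Four coupled networks, smooth activation:* four runs and width $N\ge n^{1/2+\eta}$.

For worst-case guarantees with a fixed number of coupled runs, the exponent $1/2$ in c) is optimal, and reaching it takes four runs. The initializations do not depend on the task, so they can be generated in advance.

## 7 Concluding Remarks

We have determined the best power of the width that a coupled ensemble of any fixed size can achieve. The results are asymptotic at fixed input dimension and depth, and they leave the factors $N^{o(1)}$ undetermined. The constants may be large in high dimension, and we report no experiments. For deep networks we prove that the coupling exists but give no efficient sampler. Couplings that depend on the data, and deep ReLU networks, remain open.

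# Appendices

Appendix A derives the finite-width expansions. Appendix B proves the remaining results.

## A The Neural Tangent Kernel at Finite Width

Write $X\prec a_N$, or $X=O_\prec(a_N)$, if $\|X\|_{L^q}\le C_{q,\eta}N^\eta a_N$ for all $q<\infty$ and $\eta>0$, uniformly over tasks and over inputs in $[-1,1]^d$. This relation respects finite sums and products, maxima over $N$ terms, and the norm $\|\cdot\|_n$. Averages over the training data are always bounded by Cauchy–Schwarz, so no estimate depends on $n$.

We use the standard bound $\varepsilon\|W^l\|\prec1$. We also use the Gaussian Poincaré inequality $\|X-\mathbb EX\|_{L^q}\le C_q\|\nabla X\|_{L^q}$ [20], in the form
$$|\nabla X|\prec a_N\quad\Longrightarrow\quad X-\mathbb EX\prec a_N. \tag{6}$$

### A.1 Derivative Bounds

For $Y\in\mathbb R^N$, let $[Y]=N^{-1}\sum_jY_j$. We define *admissible vectors*, each attached to a hidden layer. Start from $\mathbf 1$ (any layer), $W^1x$ (layer $1$) and $(W^{L+1})^\top$ (layer $L$), and apply finitely many of the following operations:

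- linear combinations within a layer, with coefficients polynomial in the inputs;
- coordinatewise products $\odot$ within a layer, and coordinatewise application of $\sigma$ or its derivatives;
- multiplication by $\varepsilon W^l$ or its transpose, $2\le l\le L$, between the corresponding layers;
- the map $Y\mapsto[Y]\mathbf 1$ between any two layers.

An *admissible scalar* is $[Y]$ for an admissible $Y$. These scalars are closed under products and under differentiation in the inputs.

**Lemma A.1.** *Let $\mathcal B$ be a ball around $\theta$ of random radius $r\prec1$. For every admissible scalar $S$, uniformly on $\mathcal B$,*
$$S\prec1,\qquad|\nabla S|\prec\varepsilon,\qquad\|\nabla^2S\|\prec\varepsilon^2 .$$
*If $S'$ is also admissible, then so is $N\nabla S\cdot\nabla S'$.*

*Proof.* Let $D_v$ denote differentiation in a unit parameter direction $v$, and let $V$ be the block of $v$ corresponding to a matrix $W$. All bounds are uniform in $v$.

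First we show by induction that $\|Y\|_\infty\prec1$ and $|D_vY|\prec1$ on $\mathcal B$. The starting vectors satisfy these bounds, and the chain rule handles every operation except matrix multiplication. For $Z=\varepsilon WY$,
$$|Z|\prec\sqrt N,\qquad |D_vZ|=|\varepsilon VY+\varepsilon WD_vY|\prec1.$$
Permuting the units in the layer of $Z$ preserves the law of $\theta$ and permutes the coordinates of $Z$. Thus $\mathbb EZ_j^2=\mathbb E|Z|^2/N\prec1$. By (6), $\|Z\|_\infty\prec1$ at $\theta$, and the derivative bound extends this to $\mathcal B$. Transposes are treated identically.

Next we show by induction on $Y$ that $U\cdot D_v^2Y\prec1$ for every admissible $U$ in the same layer. The starting vectors have zero second derivative. The nontrivial steps are
$$\begin{aligned}
U\cdot D_v^2(Y\odot Z)&=(U\odot Z)\cdot D_v^2Y+(U\odot Y)\cdot D_v^2Z+2U\cdot(D_vY\odot D_vZ),\\
U\cdot D_v^2g(Y)&=(U\odot g'(Y))\cdot D_v^2Y+(U\odot g''(Y))\cdot(D_vY\odot D_vY),\\
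U\cdot D_v^2(\varepsilon WY)&=(\varepsilon W^\top U)\cdot D_v^2Y+2\varepsilon U\cdot VD_vY,\\
U\cdot D_v^2([Y]\mathbf 1)&=([U]\mathbf 1)\cdot D_v^2Y ,
\end{aligned}$$
where $g$ is $\sigma$ or one of its derivatives. The induction hypothesis covers the terms containing $D_v^2$, and the first part covers the rest. Taking $U=\mathbf 1$ gives the Hessian bound. The other two bounds follow from the first part.

The same induction at first order shows that the blocks of the linear form $v\mapsto U\cdot D_vY$ are finite sums of terms $Zx^\top$ (first layer), $\varepsilon ZZ'^\top$ (middle layers) and $Z^\top$ (last layer), with $Z,Z'$ admissible. The inner product of two such terms is $N$ times an admissible scalar. Since $N\nabla S$ is the form with $U=\mathbf 1$, the last claim follows. ∎

Now $h_\theta(x)/\sqrt N=[(W^{L+1})^\top\odot\sigma(z^L)]$ is admissible. Hence so are $K$ and $\sqrt N\chi$, where
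$$\chi(x;x',x'')=\nabla h(x)\cdot\nabla K(x',x'').$$
Both $h$ and $\chi$ are odd under $\theta\mapsto\theta^-$, so they have mean zero. Lemma A.1 and (6) give $f\prec1$ and $\Delta\prec\varepsilon$. They also give, on $\mathcal B$,
$$|\nabla h|\prec1,\qquad \|\nabla^2h\|,\ |\nabla K|\prec\varepsilon,\qquad\|\nabla^2K\|,\ |\nabla\chi|,\ |\chi|\prec\varepsilon^2. \tag{7}$$

### A.2 Expansions of the Trained Network

*Proof of Proposition 3.3.* Put $\delta=\hat\theta-\theta$ and $\alpha=(y-\hat h_\theta)/\lambda$. Comparing (1) with its initial value gives $|\delta|\prec1$ and $\|\alpha\|_n\prec1$.

Freeze $\alpha$, and let $\Phi(\theta')=\langle\alpha,h_{\theta'}\rangle_n$. Stationarity says that $\delta=\nabla\Phi(\hat\theta)$. Along the segment $\theta_t=\theta+t\delta$,
$$\delta=\nabla\Phi(\theta_t)+r_t,\qquad r_t=\int_t^1\nabla^2\Phi(\theta_s)\delta\,ds=O_\prec(\varepsilon).$$
Therefore
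$$\frac d{dt}h_{\theta_t}(x)=(K_{\theta_t}\alpha)(x)+\nabla h_{\theta_t}(x)\cdot r_t .$$
Inside the integral defining the last term, replace $\nabla h_{\theta_t}$ by $\nabla h_{\theta_s}$ and $\delta$ by $\nabla\Phi(\theta_s)$. By (7), this costs $O_\prec(\varepsilon^2)$. The integrand becomes
$$\tfrac12\nabla h(x)\cdot\nabla|\nabla\Phi|^2=\frac1{2n^2}\sum_{i,j}\alpha_i\alpha_j\chi(x;x_i,x_j)\prec\varepsilon^2 .$$
Similarly,
$$\frac d{dt}K_{\theta_t}(x,x')=\langle\alpha,\chi(\cdot\,;x,x')\rangle_n+\nabla K(x,x')\cdot r_t\prec\varepsilon^2.$$
Integrating in $t$ yields
$$\hat h_\theta=f+k\alpha+\Delta\alpha+O_\prec(\varepsilon^2). \tag{8}$$

Let $g=f+\Delta\alpha$. Since $\|T\|\le1/\lambda_0$, evaluating (8) on the training data gives $\alpha=T(y-g)+O_\prec(\varepsilon^2)$. Hence
$$\hat h_\theta(x_0)=h^\circ+\nu(g)+O_\prec(\varepsilon^2).$$
Substituting $\alpha=T(y-f)+O_\prec(\varepsilon)$ into $g$ proves (2). ∎

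The lower bound for general $m$ needs one more order. Consider one training point $(x,y)$, and evaluate all functions and kernels at $x$. Set
$$P=|\nabla K|^2,\quad Q=\nabla h\cdot\nabla\chi,\quad\kappa=\mathbb E\Big(\frac Q3+\frac P6\Big),\quad s=\frac1{\lambda+k},\quad e=y-f.$$

**Lemma A.2.** *In this setting,*
$$\alpha=se-s^2\Delta e+s^3\big(\Delta^2e-\tfrac34\chi e^2\big)-s^4\kappa e^3+O_\prec(\varepsilon^3). \tag{9}$$

*Proof.* The scalars $NP$ and $NQ$ are admissible. So $P$ and $Q$ are $O_\prec(\varepsilon^2)$, and on $\mathcal B$ they lie within $O_\prec(\varepsilon^3)$ of their means.

Let a subscript $t$ denote evaluation at $\theta_t$, and put $u_t=\nabla h_t$. Then $\delta=\alpha u_1$. From $\nabla^2h\,\nabla h=\frac12\nabla K$ and (7),
$$u_1-u_t=\tfrac12(1-t)\alpha\nabla K_0+O_\prec(\varepsilon^2).$$
Up to errors $O_\prec(\varepsilon^3)$, we obtain in turn
$$\begin{aligned}
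\chi_t&=\chi+t\alpha Q,\\
\dot K_t&=\alpha\chi_t+\tfrac12(1-t)\alpha^2P,\\
K_t&=K+t\alpha\chi+\alpha^2\Big(\frac{t^2}2Q+\Big(\frac t2-\frac{t^2}4\Big)P\Big).
\end{aligned}$$
Integrate the identity $\dot h_t=\alpha u_t\cdot u_1=\frac\alpha2(K_t+K_1-|u_1-u_t|^2)$ over $[0,1]$. This gives
$$y-\lambda\alpha=f+(k+\Delta)\alpha+\tfrac34\chi\alpha^2+\kappa\alpha^3+O_\prec(\varepsilon^3).$$
Successive substitution, starting from $\alpha=se+O_\prec(\varepsilon)$, proves (9). ∎

## B Proofs

### B.1 Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Write $\theta=B_1$ for a Brownian motion $B$. Itô's formula gives
$$F(\theta)=\int_0^1M_t\,dB_t,\qquad M_t=\mathbb E[DF(B_1)\mid B_t].$$
Let $A_t=(M_tM_t^\top)^{1/2}$. By the representation theorem for continuous martingales, $F(\theta)=\int_0^1A_t\,d\tilde B_t$ for a $q$-dimensional Brownian motion $\tilde B$ on an extended space. The vector $G=\int_0^1\mathbb E[A_t]\,d\tilde B_t$ is centered Gaussian, and
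$$\mathbb E|F(\theta)-G|^2=\int_0^1\sum_{i,j}\operatorname{Var}(A_{t,ij})\,dt.$$

The map $M\mapsto(MM^\top)^{1/2}$ is $\sqrt2$-Lipschitz in Hilbert–Schmidt norm [21]; rectangular matrices are covered by padding with zeros. The Poincaré inequality for $B_t$, followed by Jensen's inequality, therefore gives
$$\operatorname{Var}(A_{t,ij})\le2t\sum_l\mathbb E\|\nabla^2F_l(\theta)\|^2.$$
This proves the first bound.

Let $\mu(\cdot\mid g)$ be the conditional law of $\theta$ given $G=g$, and draw $\theta'$ from $\mu(\cdot\mid-G)$. Since $G$ is symmetric, $(\theta',-G)$ has the law of $(\theta,G)$. The triangle inequality gives the second bound. ∎

*Proof of Theorem 4.2.* Fix $\eta>0$. Apply Lemma 4.1 to the values of $\Delta$ on a regular grid in $[-1,1]^{2d}$ with mesh of order $N^{-\eta}$. Here $q=O(N^{2d\eta})$, and the Hessians are $O_\prec(N^{-1})$ by (7). Thus, at every grid point,
$$\|\Delta_\theta(x,x')+\Delta_{\theta'}(x,x')\|_{L^2}\le N^{-1+3d\eta+o(1)}. \tag{10}$$

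Fix an integer $j\ge1/\eta$. Tensor-product Lagrange interpolation from $j^{2d}$ neighboring nodes reproduces polynomials of degree less than $j$, and its weights have bounded absolute sum. All input derivatives of $\Delta$ are $O_\prec(1)$ by Lemma A.1. By Taylor's theorem in $L^2$, the interpolation error is at most $N^{-j\eta+o(1)}$. So (10) holds at all inputs.

By (2),
$$\hat h^{(4)}-h^\circ=\tfrac12\nu\big((\Delta_\theta+\Delta_{\theta'})Ty\big)+O_\prec(N^{-1}). \tag{11}$$
The first term integrates $\Delta_\theta+\Delta_{\theta'}$ against a deterministic signed measure of total variation at most $N^{o(1)}$. Apply (10), and let $\eta$ tend to zero sufficiently slowly. ∎

### B.2 Theorem 5.1

*Proof.* Let $\mathcal L=\operatorname{div}\nabla-u\cdot\nabla$, so that $\mathcal LH_\beta=-|\beta|H_\beta$. The divergence of the vector field $b$ in (5) with respect to Gaussian measure is
$$\frac1N\sum_{j,l}(\mathcal L_u\mathcal G-\mathcal L_v\mathcal G)(u_j,v_l)=0 .$$
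By Liouville's theorem, the time-$t$ map preserves Gaussian measure on its domain. The expected length of a trajectory up to time $t$ or explosion is thus at most $t\,\mathbb E|b|<\infty$. An exploding trajectory has infinite length, so explosion has probability zero. It follows that the law is preserved.

For $L=1$,
$$K_\theta(x,x')=\frac1N\sum_j\Big(\sigma(w_j\cdot x)\sigma(w_j\cdot x')+a_j^2\sigma'(w_j\cdot x)\sigma'(w_j\cdot x')\,x\cdot x'\Big).$$
Hence $\nu(\Delta Ty)=N^{-1}\sum_j\psi(u_j)$ for a centered function $\psi$. Its derivatives have polynomial bounds that are uniform over tasks, and $|\nabla\psi(u)|\le C(1+|u|^2)$.

Let $X_t$ and $Y_t$ be the empirical means of $\psi$ over $(u_j(t))$ and $(v_l(t))$. Then
$$\dot X_t=N^{-2}\sum_{j,l}U(u_j,v_l),\qquad U(u,v)=\nabla\psi(u)\cdot\nabla_u\mathcal G(u,v).$$
Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $J$. Gaussian integration by parts gives $\mathbb E_uU(u,v)=\Pi\psi(v)$, and also $\mathbb E_vU(u,v)=0$. At each time all particles are i.i.d. Gaussian, so the $N^2$ variables $U(u_j,v_l)-\Pi\psi(v_l)$ are orthogonal. Consequently
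$$\|\dot X_t-Y_t\|_{L^2}\le N^{-1}\|U\|_{L^2}+N^{-1/2}\|\psi-\Pi\psi\|_{L^2}=:E.$$
By symmetry, $\|\dot Y_t+X_t\|_{L^2}\le E$. Integrating the derivative of $e^{it}(X_t+iY_t)$ over $[0,\pi]$ gives
$$\|X_\pi+X_0\|_{L^2}\le\sqrt2\pi E.$$

It remains to bound $E$. The Hermite recurrences give $\|(1+|u|^2)\nabla H_\beta\|_{L^2}^2\le C|\beta|^3$, so $\|U\|_{L^2}^2\le CJ^{d+2}$. For an integer $j\ge1/\eta$,
$$\|\psi-\Pi\psi\|_{L^2}\le J^{-j}\|\mathcal L^j\psi\|_{L^2}\le C_\eta/N.$$
Equation (11) completes the proof. ∎

### B.3 Theorem 3.1

The upper bounds follow from (2), (3) and Theorem 4.2.

For the lower bounds, we use the following infinite-width limit [4, 16]. At finitely many inputs, the output of a network with $l$ hidden layers converges in law to a centered Gaussian field with covariance $\Sigma_l$. Here $\Sigma_0(x,x')=x\cdot x'$ and $\Sigma_{l+1}(x,x')=\mathbb E\,\sigma(z(x))\sigma(z(x'))$, where $z$ is centered Gaussian with covariance $\Sigma_l$. The empirical NTK converges in probability to a continuous deterministic kernel $\Theta_l$ with $\Theta_l(x,x)\ge\Sigma_l(x,x)$. In our setting $\Sigma_l(x,x)>0$ for $x\ne0$. Since $\Delta\prec\varepsilon$, we also have $k\to\Theta_L$ pointwise.

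Let $V$ be the worst-case variance of a given coupled ensemble. A training input at the origin causes no parameter movement, because $h_\theta(0)\equiv0$. Hence
$$\|\overline{f(x)}\|_{L^2}\le\sqrt V\qquad(|x|\le1). \tag{12}$$
This proves the lower bound for $m=1$.

**Three networks: $V_2\ge V_3\ge c/N$.**

*Step 1: the kernel noise has arbitrarily many nondegenerate directions.* Fix a unit vector $x$ and an integer $q$. Choose pairwise nonparallel unit vectors $x_1,\dots,x_q$ so close to $x$ that $\Theta_{L-1}(x_j,x)>0$. Put $\xi=(\sqrt N\Delta(x_j,x))_{j\le q}$.

Given the hidden layers, $K(x_j,x)$ is a constant plus a quadratic form in the last layer. A Gaussian quadratic form has variance at least twice the sum of its squared diagonal entries. Applying this to linear combinations gives $\operatorname{Cov}(\xi)\succeq2\mathbb E\zeta\zeta^\top$, where
$$\zeta_j=\sigma'(z_1^L(x_j))\,\sigma'(z_1^L(x))\;\nabla z_1^L(x_j)\cdot\nabla z_1^L(x).$$
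The coordinate $z_1^L$ is itself a network with $L-1$ hidden layers. So $\zeta$ converges in law to the vector with entries
$$\Theta_{L-1}(x_j,x)\,\sigma'(z(x_j))\,\sigma'(z(x)),$$
where $z$ has covariance $\Sigma_{L-1}$.

These limiting entries are linearly independent. By analyticity, $\sigma'(z(x))\ne0$ almost surely, so it suffices to consider the variables $\sigma'(z(x_j))$. For any smooth nonpolynomial $g$, the functions $w\mapsto g(w\cdot x_j)$ are linearly independent: to isolate one, differentiate once in a direction orthogonal to each other $x_l$ but not to $x_j$. Taking $g=\sigma'$ settles $L=1$. Taking $g=\sigma$ shows that $\Sigma_1$ is nonsingular on these inputs. Nonconstant functions of distinct coordinates of a nondegenerate Gaussian vector are linearly independent, which settles larger $L$ by induction.

By Fatou's lemma, the smallest eigenvalue of $\operatorname{Cov}(\xi)$ stays bounded away from zero. By Lemma 4.1 and (7), $\xi$ is within $o(1)$ in $L^2$ of a centered Gaussian vector. Therefore
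$$\tilde\xi=\operatorname{Cov}(\xi)^{-1/2}\xi\ \Rightarrow\ \mathcal N(0,I_q).$$
The case $q=1$, $x_1=x$ also proves the claim after (3), because for one training point with $x_0=x$ we have $\nu(\Delta Ty)=\lambda s^2y\Delta(x,x)$.

*Step 2: three averages must vanish.* Suppose $NV\to0$ along a subsequence. Train on $(x,y)$ with $\lambda=\lambda_0$. By (8),
$$\hat h(x_j)=f(x_j)+k(x_j,x)\frac{y-\hat h(x)}\lambda+s\,\Delta(x_j,x)(y-f(x))+O_\prec(N^{-1}).$$
Average over the ensemble and use (12). The average of $\Delta(x_j,x)(y-f(x))$ then has standard deviation $o(N^{-1/2})$. Its mean is zero, since $\Delta$ is centered and $\Delta f$ is odd. Taking $y=0$ and $y=1$, and writing $f$ for $f(x)$, we obtain
$$\overline f\to0,\qquad\overline{\tilde\xi}\to0,\qquad\overline{f\tilde\xi}\to0\qquad\text{in }L^2. \tag{13}$$

*Step 3: this is impossible with three members.* Subscripts now index the members. Let $i$ be the index of the median of $f_1,f_2,f_3$, and let $j,l$ be the other two. By (13),
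$$c_j(f_j-f_i)\tilde\xi_j+c_l(f_l-f_i)\tilde\xi_l=\overline{f\tilde\xi}-f_i\overline{\tilde\xi}=o_p(1).$$
The two scalar coefficients have opposite signs, allowing zero, and their sum is $\overline f-f_i$. Put $\omega=\max_a\big||\tilde\xi_a|/\sqrt q-1\big|$. Comparing the norms of the two vectors gives
$$\min_a|f_a|\le2\omega\max_a|f_a|+o_p(1). \tag{14}$$

Each $f_a$ has a nondegenerate Gaussian limit. So there is $b>0$, independent of $q$, such that for large $N$ all three values $|f_a|$ lie in $[b,1/b]$ with probability at least $0.9$. Choose $q$ so large that $\omega\le b^2/4$ with probability at least $0.9$ for large $N$. Both choices use only the marginal laws and a union bound. On the intersection of these events, (14) gives $b\le b/2+o_p(1)$, a contradiction.

**Any fixed number of networks: $V_m\ge N^{-2-o(1)}$.**

Use the tasks of Lemma A.2 with $x_0=x$. The standard deviation of $\overline\alpha$ is at most $\sqrt V/\lambda_0$. Choose four penalties giving $s=s_0/j$ for $j=1,\dots,4$, where $s_0=(\lambda_0+k)^{-1}\ge N^{-o(1)}$. Solving the resulting Vandermonde system isolates the coefficient of $s^4$ in (9). Subtract the results for $y=1$ and $y=-1$, using $(1-f)^3-(-1-f)^3=2+6f^2$. Uniformly in $x$, this gives
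$$|\kappa|\operatorname{sd}(\overline{f^2})\le N^{o(1)}\big(\sqrt V+N^{-3/2}\big). \tag{15}$$

Some weight is at least $1/m$. Moreover, $f$ is a centered Gaussian given the hidden layers. By Jensen's inequality, with $Z\sim\mathcal N(0,1)$,
$$\operatorname{sd}(\overline{f^2})\ge\mathbb E(f^2/m-\mathbb Ef^2)_+\ge\mathbb Ef^2\cdot\mathbb E(Z^2/m-1)_+ . \tag{16}$$

It remains to find an input at which $\kappa\,\mathbb Ef^2$ is not too small. Let $g(r)=N\kappa\,\mathbb Ef^2$, evaluated at $x=(r,0,\dots,0)$. By Lemma A.1 and (6), each derivative of $g$ is bounded by $N^{o(1)}$ on $[-1,1]$.

As $r\to0$, we have $h_\theta(x)=r\sigma'(0)^L\ell(\theta)+O(r^2)$, where $\ell$ is the network with identity activation at input $(1,0,\dots,0)$. The quantities $P$ and $Q$ are homogeneous of degree four in $h$, and $\mathbb E\ell^2=1$. Taylor's theorem therefore gives
$$g(r)=\sigma'(0)^{6L}N\kappa_\ell\,r^6+O(N^{o(1)}|r|^7),$$
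where $\kappa_\ell$ is $\kappa$ computed for $\ell$.

For $\ell$, both $K$ and $Q$ are polynomials with nonnegative coefficients in independent standard Gaussians. Monomials in such variables have nonnegative means and covariances. Thus $\mathbb EQ\ge0$. Keeping only the last-layer term of $K$, and using the Poincaré inequality,
$$\mathbb EP\ge\operatorname{Var}K\ge\operatorname{Var}(|z^L|^2/N)\ge2/N.$$
The last step conditions on the earlier layers. So $N\kappa_\ell\ge1/3$.

For any small fixed $\eta>0$, taking $r=N^{-\eta}$ gives $\kappa\,\mathbb Ef^2\ge cN^{-1-6\eta}$ for large $N$. By (15) and (16), $V\ge N^{-2-12\eta-o(1)}$. Since $\eta$ is arbitrary, the theorem follows. ∎

### B.4 Theorem 3.2

*Proof.* Write $\rho=\sqrt{2/N}$, so that $h_\theta(x)=\rho\sum_ja_j(w_j\cdot x)_+$.

*Upper bound.* Here $f\prec1$ and $\Delta\prec\rho$, because both are sums of independent centered terms. As before, $|\delta|\prec1$ and $\|\alpha\|_n\prec1$. The first-order condition at a minimizer says that the displacement of neuron $j$ is
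$$\delta_j=\frac\rho n\sum_i\alpha_i\big((\hat w_j\cdot x_i)_+,\ \hat a_js_{ij}x_i\big),$$
where $s_{ij}\in[0,1]$ is a subgradient of $z_+$ at $\hat w_j\cdot x_i$. Hence $\max_j|\delta_j|\prec\rho$.

For each nonzero input $x$, only $O_\prec(\sqrt N)$ neurons satisfy $|w_j\cdot x|\le|x|\max_l|\delta_l|$. Only these can change their activation status at $x$. Linearize both the output and the formula for $\delta_j$ at the initialization. Such an exceptional neuron contributes an output error $O_\prec(\rho^2)$, and every other neuron contributes $O_\prec(\rho^3)$.

Thus (8) holds with remainder $O_\prec(\rho)$, and
$$\hat h_\theta(x_0)=h^\circ+\nu(f)+O_\prec(\rho).$$
The pair $(\theta,\theta^-)$ has variance at most $N^{-1+o(1)}$.

*Lower bound.* Take one training point $(x,y)$ with $|x|=1$, and let $x_0=x$, $\lambda=\lambda_0$ and $z_j=w_j\cdot x$. For $|t|<1$, consider the single-neuron problem
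$$\max_{a',z'}\ ta'z'_+-\tfrac12(a'-a)^2-\tfrac12(z'-z)^2 .$$
Comparing the cases $z'\ge0$ and $z'\le0$ shows that a maximizer has $a'z'_+$ equal to
$$\varphi_t(a,z)=\frac{(a+tz)(z+ta)}{(1-t^2)^2}\,\mathbf 1\big\{z+ta>\sqrt{1-t^2}\,(-z)_+\big\}.$$
By optimality, $\varphi_t$ is nondecreasing in $t$.

Put $r_t=\varphi_t-az_+-t(a^2+z^2)\mathbf 1\{z>0\}$, and let $t>0$ be small. Outside the strip $|z|\le t|a|$,
$$r_t=3t^2az_++O(t^3(a^2+z^2)),$$
and the first term integrates to zero by symmetry in $a$. Inside the strip, two regions contribute to leading order:

- For $a>0$ and $-ta/2<z<0$, the neuron switches on. Here $r_t$ is $a(z+ta)$ to leading order, with integral $\frac38t^2a^3$ in $z$.
- For $a<0$ and $0<z<t|a|$, the neuron stops at the kink. Here $r_t$ is $|a|(z-t|a|)$ to leading order, with integral $-\frac12t^2|a|^3$.

Integrate against the Gaussian density, and use $r_{-t}(-a,z)=-r_t(a,z)$. For either sign of $t$,
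$$\mathbb Er_t=-\frac{t|t|}{8\pi}+O(|t|^3),\qquad\mathbb Er_t^2=O(|t|^3),\qquad\mathbb Er_t^4=O(|t|^5).$$

Let $H(\beta)=\rho\sum_j\varphi_{\rho\beta}(a_j,z_j)$. We claim that, uniformly for $\beta$ in compact sets,
$$H(\beta)=f+K\beta-\frac\rho{4\pi}\beta|\beta|+o_p(\rho). \tag{17}$$
Indeed, $\rho\sum_jr_{\rho\beta}(a_j,z_j)$ has fourth central moment $O(\rho^6)$. A union bound proves (17) on a grid of mesh $\rho^{3/2}$. Monotonicity of $H$ and $K=O_p(1)$ extend it between grid points.

For any $\beta$, the loss (1) equals
$$(h-y+\lambda\beta)^2-2\lambda\big(\beta h-\tfrac12|\delta|^2\big)$$
up to a constant. The last bracket is maximized by a network with output $H(\beta)$. A global minimizer of (1) therefore satisfies
$$|\hat h-y+\lambda\beta|\le|H(\beta)-y+\lambda\beta|.$$
With $s=(\lambda+k)^{-1}$ and $e=y-f$, choose
$$\beta=se-s^2\Delta e+\frac\rho{4\pi}s^3e|e|.$$
By (17), the right side of the preceding inequality is $o_p(\rho)$. Thus
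$$\hat h=(\text{an affine function of }y)-\frac{\lambda s^3\rho}{4\pi}(y-f)|y-f|+o_p(\rho). \tag{18}$$

Take the third difference of (18) over the labels $y=0,b,2b,3b$, where $0<b\le1/3$. The affine part vanishes. The third difference of $(y-f)|y-f|$ is a quadratic B-spline $B(f)$, which is continuous, positive on $(0,3b)$ and zero elsewhere. So the third difference of the ensemble prediction is
$$-\frac{\lambda s^3\rho}{4\pi}\,\overline{B(f)}+o_p(\rho).$$

Each member's $f$ converges in law to $\mathcal N(0,1)$. For $b$ small enough in terms of $m$, a union bound gives $\overline{B(f)}=0$ with probability at least $1/2$. On the other hand, some weight is at least $1/m$, so $\overline{B(f)}$ exceeds a positive constant with probability bounded away from zero.

The third difference therefore has standard deviation at least $c\rho$. Its coefficients have absolute sum $8$, so this standard deviation is also at most $8\sqrt V$. Hence $V\ge c'/N$. ∎
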